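# Inference in Hybrid Polytrees: A Structural Dichotomy under the Non-Uniform Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Lerner and Parr showed that approximate inference in *Conditional Linear Gaussian (CLG)* networks is NP-hard on two families of polytrees. We ask which other polytrees are hard, for scalar continuous nodes and arbitrary rational parameters written in binary. To each polytree $G$ with a given set of observed nodes we assign an easily computed integer $W$, its *series number*. We prove that every such structure can encode Subset Sum on up to $\frac1{12}\log_2(W/|G|^2)$ items. Under the non-uniform exponential time hypothesis, no class on which $W$ is superpolynomial admits polynomial time inference with a fixed absolute error below $1/2$.

We then give a randomized algorithm that achieves relative error $\epsilon$ in time polynomial in $W$, $1/\epsilon$ and the input length. Under the same hypothesis, a class of polytrees is therefore tractable exactly when $W$ is polynomially bounded on it. The tractable cases include scalar Kalman filters with independently failing sensors, for which we obtain a fully polynomial randomized approximation scheme with no assumption on fault rates, stability or the likelihood of the evidence.

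## 1 Introduction

A CLG network describes a linear Gaussian system whose coefficients are selected by discrete variables. In fault diagnosis, for example, the discrete variables record which components have failed. Each joint setting of these variables, or *hypothesis*, contributes one Gaussian to the posterior, so exact methods such as Lauritzen's [14] may have to handle exponentially many Gaussians.

Lerner and Parr [15] proved that the difficulty is already present in polytrees. They encoded Subset Sum in two families of chains, and concluded that estimating a discrete marginal within any fixed absolute error below $1/2$ is NP-hard. In the second family, no continuous node has more than one discrete ancestor. They left open the characterization of the tractable subclasses. We give such a characterization for polytrees, for classes defined by the graph, the domain sizes and the set of observed nodes.

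The first part of the paper extends their lower bound from two chosen families to every polytree. The relevant quantity, the series number $W$, counts combinations of faults: switches in series multiply, while switches that meet at a hidden continuous node only add. We show how to embed Subset Sum in any given structure, with a number of items logarithmic in $W/|G|^2$. Assuming the non-uniform exponential time hypothesis (ETH), this excludes running time $W^c\,\mathrm{poly}(L)$ on every class where $W$ is not polynomially bounded. Here $c>0$ is an absolute constant and $L$ is the input length. Lower bounds that cover every structure are known for discrete models in terms of treewidth [3, 12, 16], but treewidth does not separate the cases considered here.

The second part shows that this bound is tight up to a polynomial. We give a randomized algorithm with relative error $\epsilon$ and running time $\mathrm{poly}(W,L,1/\epsilon)$. Like the heuristics in [15], it retains a small subset of the Gaussians. We prove that a suitably sampled and reweighted subset approximates each message within a factor $1\pm\epsilon$ on the entire real line.

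The closest algorithmic result we know concerns optimization. Bhathena, Fattahi, Gómez and Küçükyavuz [2] minimize convex quadratics with indicator variables over trees, and apply this to finding the most probable trajectory of a Gaussian chain with outliers. They count the pieces of a lower envelope of quadratics (see also [7]). Marginal inference also depends on the exponentially many hypotheses that never reach the envelope. We replace the number of pieces by two quantities that account for these hypotheses, and use them to control sensitivity sampling [13, 9].

## 2 Preliminaries

In a CLG network, discrete nodes have only discrete parents. Each continuous node is an affine function of its continuous parents plus Gaussian noise, with gains, offset and variance listed for each value of its discrete parents. Throughout, continuous nodes are scalar, variances are positive, and discrete conditional distributions are tables. All parameters and observed values are rationals written in binary. We write $L$ for the input length and $p(e)$ for the likelihood of the evidence, which we assume is positive. The density of $Normal(\mu,\sigma^2)$ at $z$ is $\varphi(z;\mu,\sigma^2)$, and $\log$ has base 2.

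A *structure* $G$ specifies a polytree, the type and domain of each node, and which nodes are observed. Its size $|G|$ is the total number of nodes, edges and numerical parameters. Hidden continuous nodes with no observed descendant affect neither $p(e)$ nor any discrete marginal, and we assume that they have been deleted.

We associate a bipartite forest with $G$. It has a *variable* for each hidden continuous node, and a *factor* for each continuous node, hidden or observed. The factor of $Z$ is adjacent to the hidden nodes among $Z$ and its continuous parents. Every variable has at least two neighbors: its own factor and that of a child. The components of this forest are called *blocks*.

A *mode* of a factor $f$ is a joint value of its hidden discrete parents, and $k_f\ge1$ is the number of modes. Two factors of a block cannot share a discrete parent, since this would close a cycle in $G$.

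Root a block at a factor $f_0$. The *inputs* of a vertex are its neighbors away from the root, and the *output* of a non-root factor is its remaining neighbor. Define weights for factors $f$ and variables $y$ by

$$w(f)=k_f\prod_{y\text{ input of }f}w(y),\qquad w(y)=1+\sum_{f\text{ input of }y}\bigl(w(f)-1\bigr).$$

Put $W_{f_0}=w(f_0)$. The *series number* $W=W(G)$ is the maximum of $W_f$ over all factors, or 1 if there are none.

To interpret these weights, call one mode of each factor nominal and the others faults. Then $w(v)$ counts the assignments of modes in the subtree of $v$ in which no variable has faults under two different inputs.

The choice of root matters only up to a square:

**Lemma 1** *If $f$ and $f'$ lie in the same block, then $W_f\le W_{f'}^2$.*

**Proof:** Let $f=f_0,x_1,f_1,\dots,x_m,f_m=f'$ be the path between them. Vertices off the path have the same weight under both roots. Let $\alpha_i$ be $k_{f_i}$ times the product of the weights of the off-path neighbors of $f_i$. Let $\beta_i$ be the sum of $w-1$ over the off-path neighbors of $x_i$. Then

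$$W_f=\prod_i\alpha_i+\sum_i\beta_i\prod_{j<i}\alpha_j .$$

With $\alpha=\prod_i\alpha_i$ and $\beta=1+\sum_i\beta_i$, this lies between $\max(\alpha,\beta)$ and $\alpha\beta$. By symmetry, so does $W_{f'}$. ∎

In a rooted block, a vertex is *trivial* if its weight is 1. A factor is a *junction* if it has at least two modes or at least two nontrivial inputs. Any other nontrivial factor has the weight of its only nontrivial input. Consequently, if $g_1,\dots,g_m$ are the topmost junctions below a nontrivial variable $y$, then

$$w(y)=1+\sum_i\bigl(w(g_i)-1\bigr).\tag{1}$$

## 3 Hardness of a given polytree

An instance of Subset Sum consists of non-negative integers $a_1,\dots,a_N$ and $T$, and asks whether some of the $a_i$ sum to $T$. The reductions of [15] assign one item to each switch along a chain. In an arbitrary polytree we must also make use of switches that are not in series. We begin with the combinatorial part of the reduction, which reads a block as an expression built from unions and sums of sets of integers, in the sense of Stockmeyer and Meyer [17].

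Fix a rooted block. A *labeling* declares each mode of each non-root factor to be either *loose*, or *tight* with a non-negative integer *offset*. In this section, a hypothesis selects one mode for each non-root factor.

Under a hypothesis, a *pin* of a tight factor $f$ is a set of factors consisting of $f$ together with one pin of each input of $f$. A loose factor has no pin. A pin of a variable is a pin of one of its inputs. The *value* of a pin is the sum of its offsets. The hypothesis is *clean* if no variable has two inputs that have pins.

We say that a non-root vertex $v$ *realizes* a set $Q$ if some labeling of its subtree has two properties:

- Under every hypothesis, every pin of $v$ has its value in $Q$.
- Every element of $Q$ is the value of a pin of $v$ under some clean hypothesis.

It realizes $Q$ *optionally* if, in addition, $v$ has no pin under some clean hypothesis. The definitions give three rules.

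1. Every vertex optionally realizes $\emptyset$, by making all modes loose.
2. A variable realizes any set that one of its inputs realizes. If its inputs optionally realize sets $Q_j$, then it optionally realizes $\bigcup_jQ_j$.
3. Suppose that the inputs of a factor $f$ realize nonempty sets $Q_j$, and that $A$ is a set of offsets with $1\le|A|\le k_f$. Give each element of $A$ a tight mode, and make the other modes loose. Then $f$ realizes the sumset $A+\sum_jQ_j$. It does so optionally if $|A|<k_f$ or if some $Q_j$ is realized optionally.

Every variable has an input, so by induction every non-root vertex realizes $\{0\}$. A nontrivial factor that is not a junction therefore realizes whatever its nontrivial input realizes, and preserves optionality. Hence Rule 2 remains valid for a nontrivial variable when its inputs are replaced by its topmost junctions.

A *$d$-cube* is a set $\{t+\sum_{i\in I}c_i:I\subseteq\{1,\dots,d\}\}$, where $t$ and the $c_i$ are non-negative integers. Since $c_i=0$ is allowed, cubes of lower dimension are also $d$-cubes. Put $d(y)=0$ for a trivial variable. For a junction $g$, and for a nontrivial variable $y$ with topmost junctions $g_i$, put

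$$d(g)=\lfloor\log k_g\rfloor+\sum_{y'\text{ input of }g}d(y'),\qquad d(y)=\max\Bigl\{\max_id(g_i),\ \Bigl\lfloor\log\sum_i2^{d(g_i)-1}\Bigr\rfloor\Bigr\}.$$

Both numbers are at least 1.

**Lemma 2** *Let $v$ be a non-root junction or a nontrivial variable. Then $v$ realizes every $d(v)$-cube, and optionally realizes every $(d(v)-1)$-cube. The labeling can be computed in polynomial time from $t$ and the $c_i$, and its offsets are at most the largest element of the cube. Moreover, $w(v)\le2^{6d(v)-4}$ for a junction and $w(v)\le2^{6d(v)-2}$ for a variable.*

**Proof:** We use induction from the leaves, and write $d=d(v)$.

Let $v$ be a junction, and put $d_0=\lfloor\log k_v\rfloor$. A $d$-cube is the sum of a $d_0$-cube $A$, which carries the term $t$, and a $d(y)$-cube for each input $y$. Rule 3 realizes it. For a $(d-1)$-cube, lower the dimension of $A$ by one if $k_v\ge2$. Otherwise, lower the dimension at one nontrivial input. In both cases Rule 3 gives an optional realization.

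Every input satisfies $w(y)\le2^{6d(y)}$. If $k_v\ge2$, then $k_v<2^{d_0+1}\le2^{6d_0-4}$. If $k_v=1$, then two nontrivial inputs each save a factor of 4. Either way, $w(v)\le2^{6d-4}$.

Now let $v$ be a variable, and put $d_i=d(g_i)$. If $d=d_i$ for some $i$, use $g_i$ alone. Otherwise $d>\max_id_i$ and $2^d\le\sum_i2^{d_i-1}$. Sort the $d_i$ in non-increasing order, and identify the sets $I$ with the integers $0,\dots,2^d-1$. Give the $g_i$ consecutive intervals of lengths $2^{d_i-1}$ until this range is exhausted. Each interval starts at a multiple of its length, so it indexes a $(d_i-1)$-cube, which $g_i$ realizes optionally. Unused junctions realize $\emptyset$. By Rule 2, $v$ optionally realizes the whole $d$-cube.

Finally, $\sum_i2^{d_i}<2^{d+2}$ in both cases, so (1) gives

$$w(v)\le\sum_i2^{6d_i-4}\le2^{5d-4}\sum_i2^{d_i}\le2^{6d-2}.$$

The construction passes cubes down the tree by their generators, and lists only the sets $A$, each of size at most the number of modes. This gives the claims on time and offsets. ∎

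We now turn a labeling into a distribution. A tight mode will enforce a linear equation, and a loose mode will have a huge variance. A hypothesis then has unusually large likelihood only if its equations are both redundant and consistent.

**Theorem 3** *There is a polynomial time algorithm with the following behavior. It receives a structure $G$, a positive integer $b$ in unary, and a Subset Sum instance with $N\ge1$ items, where*

$$W(G)\ge|G|^2\,2^{12N}.$$

*It outputs parameters and evidence for $G$, and a hidden discrete node $B$. If the instance has a solution, then $P(B=1\mid e)\ge1-2^{-b}$. Otherwise $P(B=1\mid e)\le2^{-b}$.*

**Proof:** A block attaining $W$ contains a factor $f_0$ with $k_{f_0}\ge2$. Root the block there. Let $B$ be a hidden discrete parent of $f_0$ with at least two values, one of which we call 1. By Lemma 1, the product of the weights of the inputs of $f_0$ is at least $\sqrt W/|G|\ge2^{6N}$. By Lemma 2, their dimensions $d(y)$ sum to at least $N$.

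Distribute the items among these inputs, and label the block so that each input realizes the subset sums of its share. A *closure* is a union of one pin for each input of $f_0$, and its value is the sum of its offsets. Every closure has a subset sum as its value, and every subset sum is attained under some clean hypothesis.

*The parameters.* Let the block have $n$ factors and $n-r$ variables, and let $H$ be the number of hypotheses. Give the non-root factors distinct indices $i(f)\in\{0,\dots,n-2\}$, and set

$$\bar T=1+T+\sum_ia_i,\qquad R=2^b4^nH,\qquad C=6n^22^n\bar TR^2,$$

$$\tau=2^nC,\qquad M=(C+1)\tau,\qquad U=C^3 .$$

All these numbers have polynomially many bits. For a non-root factor $f$, let the linear form $\ell_f$ be its output minus the sum of its inputs. Let $\ell_{f_0}$ be the sum of the inputs of the root. Call the root tight if $B=1$, and loose otherwise. Factor $f$ is given the density $\varphi(\ell_f;\mu_f,\sigma_f^2)$, where

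$$(\mu_f,\sigma_f)=\begin{cases}(Mt+C2^{i(f)},\ 1)&f\ne f_0\text{ is tight with offset }t,\\(MT,\ \tau)&f=f_0\text{ is tight},\\(0,\ U)&f\text{ is loose}.\end{cases}$$

This is a valid conditional distribution. If the node of $f$ is hidden, it occurs in $\ell_f$ with coefficient $\pm1$. If it is observed, we give it mean $\ell_f-\mu_f$ and observe the value 0.

All discrete nodes ignore their parents and are uniform, except that $B=1$ has prior odds $1/R$. The nodes of other blocks are $Normal(0,1)$ regardless of their parents. The remaining evidence is arbitrary.

*The likelihood.* Consider the matrix with rows $\ell_f$. Its nonzero entries are $\pm1$ and correspond to the edges of a tree. A forest has at most one perfect matching, so every minor is $0$ or $\pm1$. The matrix has full column rank, because the factors of the hidden nodes form a triangular submatrix in topological order.

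Fix a hypothesis and a value of $B$. By Gaussian integration and the Cauchy–Binet formula, the likelihood of the evidence is a constant, independent of these choices, times

$$J=U^rD^{-1/2}e^{-E/2},\qquad D=\sum_F\prod_{f\notin F}\sigma_f^2,\qquad E=\min_x\sum_f\frac{(\ell_f(x)-\mu_f)^2}{\sigma_f^2}.$$

Here $F$ ranges over the sets of rows that form a basis. Each such set omits $r$ rows, and $D\ge1$. Note also that the forms in a pin of a variable $y$ sum to $y$, and that the forms in a closure sum to $\ell_{f_0}$.

*Upper bound.* We claim that $J\le1$ unless $B=1$ and there is a closure of value $T$. There are three cases.

First, suppose that the hypothesis is not clean. Then some variable has two disjoint pins $P$ and $P'$, and $\sum_P\ell_f=\sum_{P'}\ell_f$. The difference $\sum_P\mu_f-\sum_{P'}\mu_f$ is a multiple of $M$ plus $C$ times a signed sum of distinct powers of two. That signed sum is nonzero and has absolute value below $2^n$. The difference therefore has absolute value at least $C$, and the Cauchy–Schwarz inequality gives $E\ge C^2/n$.

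Second, suppose that $B=1$ and that a closure $P$ has a value other than $T$. Then $|\mu_{f_0}-\sum_P\mu_f|\ge M-\tau=C\tau$. The variances involved sum to at most $n\tau^2$, so again $E\ge C^2/n$. In both of these cases $J\le C^{3n}e^{-C^2/(2n)}\le1$, since $C\ge6n^2$.

Third, suppose that the hypothesis is clean, and that either the root is loose or there is no closure. We show that the tight rows are linearly independent. Suppose instead that they have a dependence with nonempty support $\Phi$.

If $f\in\Phi$, each input $y$ of $f$ must be canceled, so some input of $y$ lies in $\Phi$. By induction from the leaves, every non-root member of $\Phi$ has a pin. If $f_0$ were in $\Phi$, it would be tight and there would be a closure, so $f_0\notin\Phi$. Take $f\in\Phi$ nearest the root, with output $y$. The factor above $y$ is not in $\Phi$, so a second input of $y$ is. This contradicts cleanness.

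The tight rows thus extend to a basis, which omits only loose rows. Hence $D\ge U^{2r}$ and $J\le1$.

*Lower bound.* Take a clean hypothesis. By the preceding argument, its tight non-root rows are independent. Extend them to a basis, and let $x$ solve $\ell_f(x)=\mu_f$ on these rows and $\ell_f(x)=0$ on the added ones. The inverse of a basis has entries $0,\pm1$, and $|\mu_f|\le M\bar T$. Thus $|\ell_f(x)|\le n^2M\bar T\le U$ for every $f$, and each loose factor contributes at most 1 to $E$.

If $B\ne1$, then $E\le n$ and $D\le2^nU^{2r}$, so $J\ge4^{-n}$.

If $B=1$ and there is a closure of value $T$, then $|\ell_{f_0}(x)-MT|<\tau$, so again $E\le n$. Now the tight rows are dependent, and every basis omits at least one of them. Therefore $D\le2^nU^{2r-2}\tau^2$, and $J\ge4^{-n}U/\tau\ge4^{-n}R^2$.

*The posterior.* Let $Z_1$ and $Z_0$ be the averages of $J$ over the $H$ hypotheses when $B=1$ and when $B\neq1$. The posterior odds of $B=1$ are $Z_1/(RZ_0)$. A clean hypothesis exists, so $4^{-n}/H\le Z_0\le1$. If there is no solution, then $Z_1\le1$ and the odds are at most $2^{-b}$. If there is a solution, then $Z_1\ge4^{-n}R^2/H$ and the odds are at least $2^b$. ∎

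An arbitrary class of structures need not have members that are easy to find. As in [3], we therefore use a non-uniform version of the ETH of [10]. The form we assume is the following: for some $\gamma>0$ and all large $N$, deciding satisfiability of 3-CNF formulas with at most $N$ variables and $N$ clauses requires circuits of size $2^{\gamma N}$.

**Corollary 4** *Let $\mathcal G$ be a class of structures, and fix $\epsilon<1/2$. Consider the problem of estimating a discrete marginal within absolute error $\epsilon$, for networks whose structure is in $\mathcal G$.*

*(a) If structures $G_N\in\mathcal G$ with $W(G_N)\ge2^N$ can be constructed in time $\mathrm{poly}(N)$, then the problem is NP-hard.*

*(b) Assume the non-uniform ETH. There is a constant $c>0$, independent of $\mathcal G$ and $\epsilon$, with the following property. If $W(G)$ is not bounded by a polynomial in $|G|$ on $\mathcal G$, then no randomized algorithm solves the problem with probability $3/4$ in time $W^c\,\mathrm{poly}(L)$.*

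**Proof:** Choose $b$ with $2^{-b}<1/2-\epsilon$, so that an estimate decides the instance in Theorem 3. For (a), use $G_{13N}$, which satisfies the condition of the theorem for all large $N$.

For (b), choose a sequence of structures in $\mathcal G$ along which $\log W/\log|G|\to\infty$, and put $N=\lfloor(\log W)/52\rfloor$. The standard reduction [5] turns a formula with at most $N$ variables and $N$ clauses into at most $4N$ items of $O(N)$ bits. Eventually $W\ge|G|^22^{48N}$, so Theorem 3 applies, and it produces an input of length $L=2^{o(N)}$.

Given $G$ as advice, we can then decide the formula in randomized time $2^{(52c+o(1))N}$. Amplifying the success probability and fixing the random bits [1] gives circuits of size polynomial in this time, for infinitely many $N$. This contradicts the hypothesis when $c$ is small enough. ∎

Corollary 4 does not require $\mathcal G$ to be closed under any operation, or to contain either of the chains of [15].

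## 4 An approximate inference algorithm

### 4.1 Mixture properties

We now show that the lower bound cannot be raised beyond a polynomial in $W$. The first step is to show that the messages in a block, although they may have exponentially many components, are simple in another sense.

A *mixture* is a sum $m=\sum_ig_i$ of finitely many indexed components $g_i=e^{-q_i}$. Each $q_i$ is a constant or a strictly convex quadratic on $\mathbb R$. Let $\pi_x(i)=g_i(x)/m(x)$ be the share of component $i$ at $x$, and define

$$S(m)=\sum_i\sup_x\pi_x(i),\qquad\Lambda(m)=\sup_{x_0<\dots<x_t}\ \sum_{j=1}^t\mathrm{TV}(\pi_{x_{j-1}},\pi_{x_j}),$$

where $\mathrm{TV}$ is total variation distance. The quantity $S(m)\ge1$ is the *total sensitivity* of Langberg and Schulman [13]. The quantity $\Lambda(m)$ is the length of the curve $x\mapsto\pi_x$.

Sensitivity behaves well when independent quantities are added, and length behaves well when messages are multiplied. The next lemma lets us pass between them. It matters that the loss is only a constant, since we incur it at every junction. The proof is a random sampling argument in the style of Clarkson and Shor [4].

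**Lemma 5** *Every mixture satisfies $S(m)\le1+\Lambda(m)$ and $\Lambda(m)\le8S(m)$.*

**Proof:** For any $x_0<\dots<x_t$,

$$\max_j\pi_{x_j}(i)\le\pi_{x_0}(i)+\sum_j\bigl(\pi_{x_j}(i)-\pi_{x_{j-1}}(i)\bigr)_+ .$$

Summing over $i$, and including a near-maximizer for each $i$ among the points, proves the first inequality.

For the second, fix $x_0<\dots<x_t$, and let $E_i$ be independent exponential variables of mean 1. The *winner* at $x$ is the index minimizing $E_i/\pi_x(i)$, or equivalently $q_i(x)+\ln E_i$. Almost surely there are no ties at the $x_j$. Let $Z_x$ be the winner if $\min_iE_i/\pi_x(i)\le1$, and let $Z_x=\bot$ otherwise. This minimum is exponential with mean 1 and is independent of the winner, whose law is $\pi_x$. Hence

$$P(Z_x=i)=(1-1/e)\,\pi_x(i).$$

Every value of $Z_x$ other than $\bot$ lies in $I=\{i:E_i\le\sup_z\pi_z(i)\}$, and $\mathbb E|I|\le S(m)$. A difference of quadratics changes sign at most twice, so the sequence of winners has no subsequence $i,j,i,j$ with $i\ne j$. A sequence on $\nu\ge1$ symbols with no such subsequence and no equal neighbors has length at most $2\nu-1$ [6]. Thus there are at most $2|I|$ steps $j$ at which $Z_{x_{j-1}}$ and $Z_{x_j}$ are two different indices, neither equal to $\bot$.

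Let $x,x'$ be consecutive points, and suppose that $\rho_i=\pi_x(i)-\pi_{x'}(i)>0$. Then $P(Z_x=i,\ Z_{x'}\ne i)\ge(1-1/e)\rho_i$. The event $Z_x=i,\ Z_{x'}=\bot$ requires $\pi_{x'}(i)<E_i\le\pi_x(i)$, and $E_j>\pi_{x'}(j)$ for all $j\ne i$. Its probability is at most

$$\bigl(e^{-\pi_{x'}(i)}-e^{-\pi_x(i)}\bigr)\,e^{-(1-\pi_{x'}(i))}\le\rho_i/e .$$

Summing over these $i$, we find that $Z_x$ and $Z_{x'}$ are two different indices with probability at least $(1-2/e)\,\mathrm{TV}(\pi_x,\pi_{x'})$. Summing over the steps gives $(1-2/e)\Lambda(m)\le2S(m)$, and $2/(1-2/e)<8$. ∎

Messages are built by three operations:

- the *product* $m\,m'$;
- the *convolution* $(h\star_am)(u)=\int h(u+ay)\,m(y)\,dy$, whenever it converges;
- the *combination* $x\mapsto\sum_d\omega_d\,h_d(a_dx)$, with all $\omega_d>0$.

A product or convolution has one component for each pair of components of its operands. A combination has one for each component of each $h_d$.

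**Lemma 6**

*(a) $\Lambda(m\,m')\le\Lambda(m)+\Lambda(m')$.*

*(b) $S(h\star_am)\le S(h)S(m)$, and a combination has sensitivity at most $\sum_dS(h_d)$.*

*(c) Convolving with a mixture that has a single component, on either side, does not increase $\Lambda$. Neither does a combination with one term.*

**Proof:** In (a), the shares form a product distribution, and total variation distance is subadditive over products.

For (b), pointwise bounds $g_i\le s_ih$ and $g'_j\le s'_jm$ imply $g_i\star_ag'_j\le s_is'_j\,(h\star_am)$. In a combination, the share of a component is at most its share within its own term.

For (c), suppose that $h$ has one component, and let $\pi$ denote the shares of $m$. Let $\nu_u$ be the probability density proportional to $h(u+ay)m(y)$. The shares of $h\star_am$ at $u$ are $\int\pi_y\,\nu_u(y)\,dy$. Since $\ln h$ is quadratic, $\nu_u(y)$ is proportional to $e^{\theta uy}\nu_0(y)$ for a constant $\theta$. The family $\nu_u$ is therefore stochastically monotone in $u$.

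Coupling by quantiles gives variables $Y_u\sim\nu_u$ that are monotone in $u$. By convexity, for $u_0<\dots<u_t$,

$$\sum_j\mathrm{TV}\bigl(\mathbb E\,\pi_{Y_{u_{j-1}}},\mathbb E\,\pi_{Y_{u_j}}\bigr)\le\mathbb E\sum_j\mathrm{TV}\bigl(\pi_{Y_{u_{j-1}}},\pi_{Y_{u_j}}\bigr)\le\Lambda(m).$$

If instead $m$ has one component and $a\ne0$, the substitution $v=u+ay$ exchanges the two roles. If $a=0$, the convolution is a multiple of $h$. Finally, the map $x\mapsto ax$ is monotone, which settles the claim on combinations. ∎

Part (c) is a form of the classical variation diminishing property of the Gaussian kernel [11].

Now root a block, and attach a positive weight $\omega_{f,d}$ to each mode $d$ of each factor $f$. A factor with output $x$ and inputs $y_1,\dots,y_r$ becomes the function

$$\sum_d\omega_{f,d}\ \varphi\Bigl(a_{d,0}x+\sum_ja_{d,j}y_j;\ c_d,\ \sigma_d^2\Bigr).$$

The *block integral* is the integral of the product of these functions. It is computed by the recursion

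$$h_{d,0}=\varphi(\,\cdot\,;c_d,\sigma_d^2),\qquad h_{d,j}=h_{d,j-1}\star_{a_{d,j}}m_{y_j},$$

$$m_f(x)=\sum_d\omega_{f,d}\,h_{d,r}(a_{d,0}x),\qquad m_y=\prod_{f\text{ input of }y}m_f,\tag{2}$$

where products are formed two operands at a time. At the root we take $a_{d,0}=0$, so that its message is a constant equal to the block integral.

All these convolutions converge. If $y_j$ is not the node of $f$, its subtree contains the conditional densities of all its variables, so $m_{y_j}$ is integrable. If it is the node of $f$, then $a_{d,j}=\pm1$ and $h_{d,j-1}$ is integrable. In either case the other operand is bounded.

**Theorem 7** *For all parameters, evidence and positive mode weights, every mixture formed in (2) has total sensitivity at most $W^8$.*

**Proof:** The message of a trivial vertex has one component, so its length is zero. We show by induction that every nontrivial vertex satisfies

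$$1+\Lambda(m_v)\le w(v)^8/9 .$$

For a variable, this follows from Lemma 6(a) and the inequality $u^8+v^8\le(u+v-1)^8$, valid for $u,v\ge2$. For a factor that is not a junction, it follows from Lemma 6(c). For a junction $f$, Lemmas 5 and 6(b) give

$$1+\Lambda(m_f)\le9S(m_f)\le9k_f\prod_j\bigl(1+\Lambda(m_{y_j})\bigr).$$

If $k_f\ge2$, then $k_f\le k_f^8/81$. Otherwise two nontrivial inputs each supply a factor $1/9$. This completes the induction.

The same lemmas bound the sensitivity of a partial convolution at $f$ by $w(f)^8$, and that of a partial product at $y$ by $w(y)^8$. Weights do not decrease toward the root, so all of them are at most $W$. ∎

### 4.2 Monte Carlo reduction of a mixture

A mixture of small sensitivity can be replaced by a small random subset of its components [13, 9]. We prove the version we need, including the computation of the sampling probabilities.

**Lemma 8** *Let $m=\sum_{i=1}^Ng_i$ be a mixture given by rational quadratics, let $0<\eta<1$, and let $K$ be a positive integer. In time polynomial in the input length, $1/\eta$ and $K$, one can draw multipliers $\beta_i\in\{0\}\cup[1/K,3N^2]$ with $\mathbb E\beta_i=1$, of which at most $K$ are nonzero. The inequality*

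$$\Bigl|\sum_i\beta_ig_i(x)-m(x)\Bigr|\le\eta\,m(x)\quad\text{for all }x\in\mathbb R$$

*fails with probability at most $O(N^8\eta^{-2})\exp\bigl(-K\eta^2/(36S(m))\bigr)$.*

**Proof:** Put $\theta=\eta/(6N^3)$. For each nonconstant difference $q_i-q_j$, cut the line wherever it equals $l\theta$ for an integer $|l|\le\lceil\theta^{-2}\rceil$. This gives $O(N^8\eta^{-2})$ open intervals. Their endpoints are roots of rational quadratics, so we can sort them and choose a rational *test point* in each interval in polynomial time.

The ratio $\rho_{ij}=g_i/(g_i+g_j)$ is the logistic function of $q_j-q_i$, so it varies by at most $\theta$ on each interval. Let $x,x'$ lie in one interval, with shares $\pi,\pi'$. Then

$$\pi(i)-\pi'(i)=\sum_{j\ne i}\bigl(\pi(i)+\pi(j)\bigr)\bigl(\pi'(i)+\pi'(j)\bigr)\bigl(\rho_{ij}(x)-\rho_{ij}(x')\bigr),$$

which has absolute value at most $N\theta=\eta/(6N^2)$.

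Compute a rational $s_i$ that exceeds the maximum of $\pi_x(i)$ over the test points by an amount between $1/N$ and $2/N$. Then $s=\sum_is_i\le S(m)+2\le3S(m)\le3N$. Draw $K$ indices independently with probabilities $p_i=s_i/s$, and add $1/(Kp_i)$ to $\beta_i$ each time $i$ is drawn. Thus $\mathbb E\beta_i=1$ and $\sum_i\beta_i\le3N^2$.

At a test point, $\sum_i\beta_i\pi_x(i)$ is an average of $K$ independent variables with mean 1 and range $[0,3S(m)]$. By the multiplicative Chernoff bound, it differs from 1 by more than $\eta/2$ with probability at most $2\exp(-K\eta^2/(36S(m)))$. Within an interval it changes by at most $3N^2\cdot\eta/(6N^2)=\eta/2$. A union bound over the test points, and continuity at the cuts, finish the proof. ∎

### 4.3 Propagating the reduced mixtures

The algorithm runs (2) and applies Lemma 8 after every operation. Theorem 7 bounds the sensitivity of the exact messages, whereas the algorithm samples from approximate ones. The unbiasedness of the multipliers connects the two.

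**Theorem 9** *There is a randomized algorithm that, given a CLG polytree, evidence and $0<\epsilon<1$, runs in time $\mathrm{poly}(W,L,1/\epsilon)$. With probability at least $3/4$, it computes $p(e)$ and every discrete posterior marginal within a factor $1\pm\epsilon$.*

*Within the same time and probability bounds, it approximates the posterior density of any hidden continuous node that has an observed descendant, within a factor $1\pm\epsilon$ at every point. The approximation is a reweighted subset of $\mathrm{poly}(W,|G|,1/\epsilon)$ components of the exact posterior mixture.*

**Proof:** We first approximate one block integral, given the logarithms of the mode weights. Recursion (2) performs $Z=O(|G|)$ operations. Let $\eta\le1/(6Z)$ be the reciprocal of an integer, and let $\zeta>0$ be a failure parameter.

After each operation, round the constant term of every $q_i$ upward, by at most $\eta$, to a multiple of $\eta/2$. Then apply Lemma 8 with $K$ samples. The mixture being sampled has $N\le|G|K^2$ components.

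Let $m=\sum_ig_i$ be the exact mixture at some step. The rounded mixture that we are about to sample has the form $\tilde m=\sum_i\lambda_ig_i$, with random $\lambda_i\ge0$. We claim that $\mathbb E\lambda_i\le1$. Rounding only decreases the multipliers, while sampling and combinations preserve their expectations. The two operands of a product or convolution depend on disjoint sets of earlier operations, so their multipliers are independent. The claim follows by induction.

A rounding followed by a successful sampling changes a mixture pointwise by a factor within $e^{\pm3\eta}$. Logarithmic errors add in products and convolutions, and a combination has at most the largest error of its terms. By the same disjointness, if all earlier samplings succeeded, then $\tilde m$ is within a factor $e^{\pm3\eta Z}$ of $m$. In particular $\tilde m\ge m/2$, and so

$$S(\tilde m)\le2\sum_i\lambda_i\sup_x\frac{g_i(x)}{m(x)} .$$

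By Theorem 7, the right side has expectation at most $2W^8$. It therefore exceeds $2W^8/\zeta$ with probability at most $\zeta$. Hence the probability that this sampling is the first to fail is at most

$$\zeta+O\bigl((|G|K^2)^8\eta^{-2}\bigr)\exp\Bigl(-\frac{K\eta^2\zeta}{72W^8}\Bigr).$$

This is at most $2\zeta$ for some $K=\mathrm{poly}(W,|G|,1/\eta,1/\zeta)$. We thus obtain the block integral within a factor $e^{\pm3\eta Z}$, with probability at least $1-2\zeta Z$.

Next, take the factor graph of the whole polytree, delete the observed variables, and contract each block. The result is a forest of hidden discrete nodes, discrete tables and blocks. Run the sum-product algorithm on it, storing positive numbers by approximate logarithms and recording zeros exactly.

The message from a block to a discrete node consists of one block integral for each value of that node, with mode weights given by products of the incoming messages. Fixing that value, and dropping modes of weight zero, can only decrease the series number. If a factor is left with no mode, the integral is zero. Every message is multilinear in the incoming messages with non-negative coefficients, so logarithmic errors again add. There are $O(|G|)$ block integrals, and taking $\eta$ of order $\epsilon/\mathrm{poly}(|G|)$ and $\zeta=1/\mathrm{poly}(|G|)$ gives $p(e)$.

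A discrete marginal is a ratio $p(e,B=b)/p(e)$, and observing $B$ does not increase $W$. For a continuous node $X$, direct the discrete messages toward its block, and choose two factors $f,f'$ adjacent to $X$. Rooting the block at $f'$ gives the message from $f$ to $X$. Rooting it at $f$ gives the product of all other messages into $X$. Their normalized product approximates the posterior and has at most $K^2$ components.

It remains to bound the sizes of the numbers. The quadratic and linear coefficients of a stored component are those of an exact component. They result from Gaussian elimination on a rational quadratic form of size $\mathrm{poly}(L)$, so they have $\mathrm{poly}(L)$ bits. Exact constant terms, and logarithms of exact discrete messages, have magnitude at most $2^{\mathrm{poly}(L)}$. The stored values differ from these by polynomially bounded amounts and are rounded to polynomial precision, so they too have polynomially many bits. ∎

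### 4.4 Discussion of the algorithm

Together, Corollary 4(b) and Theorem 9 give the classification.

**Corollary 10** *Assume the non-uniform ETH. For every class $\mathcal G$ of polytree structures, with arbitrary rational parameters, the following are equivalent:*

1. *$W(G)$ is bounded by a polynomial in $|G|$ on $\mathcal G$.*
2. *Discrete marginals have a fully polynomial randomized approximation scheme.*
3. *Discrete marginals can be estimated in randomized polynomial time within some fixed absolute error below $1/2$.*

Unbiased resampling of Gaussian components is familiar from particle filtering [8]. What yields a worst case guarantee here is the sampling rule. A component is scored by the largest share it has anywhere on the line, rather than by its probability given the evidence processed so far. A very improbable fault is therefore likely to be kept if it would dominate for some value of the variable. Such faults are the ones that the Monte Carlo methods tested in [15] tended to miss.

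## 5 Consequences for static networks

The series number can often be estimated by inspection. Call a factor *switched* if it has at least two modes. A set of switched factors in a block is *in series* if there is no variable whose removal leaves three of them in three different components. If $s$ is the size of the largest such set, then

$$2^s\le W\le|G|^s.\tag{3}$$

For the lower bound, root the block at a member of the set; every pattern of faults on the set is then counted by the weight of the root. For the upper bound, the faulty factors of any counted assignment are in series, so there are at most $s$ of them.

**The chains of Lerner and Parr.** In both networks of [15], all $n+1$ binary switches are in series, and $W=2^{n+1}$. Corollary 4(a) covers both.

**Balanced trees.** Take a complete binary tree of continuous nodes, directed away from its root, with its $n$ leaves observed. Give every node its own hidden binary switch, which may change its gain, offset and variance. There are $2^{2n-1}$ hypotheses, and Lauritzen's algorithm places all the switches in one clique.

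Here every factor has at most two neighbors, so a set in series lies on a path. There are $O(n^2)$ paths, each with at most $2\log n+1$ factors, and hence $W=O(n^4)$. Theorem 9 runs in polynomial time, although each leaf has $\log n+1$ discrete ancestors. Since the second hard chain of [15] has at most one per node, the number of discrete ancestors does not govern the complexity.

**Intermediate cases.** Take $r$ independent Gaussian quantities. Each is measured by $n$ sensors with their own binary switches, and one further sensor, with no switch, measures a linear combination of all $r$. Then $W=\Theta((n+1)^r)$. For $r=\lceil\log n\rceil$, Theorem 9 takes time $n^{O(\log n)}\,\mathrm{poly}(L,1/\epsilon)$. Under the non-uniform ETH, Corollary 4(b) excludes time $n^{o(\log n)}\,\mathrm{poly}(L)$.

## 6 Application to dynamic systems

The first chain of [15] is a scalar Switching Kalman Filter whose switches act on the dynamics. The situation changes when they act only on the sensors.

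**Corollary 11** *Let $X_0,\dots,X_n$ be a scalar, possibly time-varying, linear Gaussian Markov chain. Suppose that each sensor reads one $X_t$, with gain, offset and variance selected by its own hidden switch, and that the switches are independent. Then the likelihood and the posterior marginals of the switches have a fully polynomial randomized approximation scheme, for arbitrary rational parameters and readings.*

**Proof:** The switched factors are leaves of the block. The paths joining three leaves meet at a vertex of degree at least three. This vertex is a variable, because no factor has more than two neighbors. Hence $s\le2$, so $W\le|G|^2$ by (3), and Theorem 9 applies. ∎

The corollary allows unstable dynamics, frequent faults, exponentially different variances and exponentially distant outliers. The independence of the switches, however, cannot simply be dropped.

**Theorem 12** *Modify the setting of Corollary 11 by allowing one switch to control two sensors at consecutive times. Then estimating the marginal of a switch within any fixed absolute error below $1/2$ is NP-hard, even if the state is a standard Gaussian random walk.*

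**Proof:** We reduce from the NP-complete Partition problem: given positive integers $a_1,\dots,a_n$, is $\sum_tD_ta_t=0$ for some signs $D_t$? Put $b_t=3(n+2)a_t$. Let $X_0\sim Normal(0,1)$ and $X_t\sim Normal(X_{t-1},1)$. A uniform switch $D_t\in\{-1,1\}$ controls two sensors, with distributions

$$Normal(X_t-D_tb_tU^2,\ U^2)\quad\text{and}\quad Normal(X_{t-1}+D_tb_tU^2,\ U^2).$$

Both read 0. Up to a constant independent of $D_t$, their likelihood is

$$\exp\Bigl(D_tb_t(x_t-x_{t-1})-\frac{x_t^2+x_{t-1}^2}{2U^2}\Bigr).$$

The first term in the exponent shifts the mean of the $t$-th increment to $D_tb_t$, again at the cost of a constant independent of $D_t$. Let $Q$ be the law with uniform signs and these shifted increments. The posterior given the $2n$ readings is $Q$ reweighted by

$$\psi=\exp\Bigl(-\sum_t\frac{X_t^2+X_{t-1}^2}{2U^2}\Bigr)\le1.$$

Its total variation distance from $Q$ is at most $\mathbb E_Q(1-\psi)\le n\bigl(n+1+(\sum_tb_t)^2\bigr)/U^2$. Choose $U$, with polynomially many bits, so that this is at most $8^{-n}$.

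Add a uniform binary switch $B$ and a final sensor that also reads 0. Its distribution is $Normal(X_n,1)$ if $B=1$, and $Normal(0,16^n)$ otherwise. The posterior odds of $B=1$ are within $2^{-n}$ of

$$4^n\,\mathbb E_Q\,e^{-X_n^2/2}=\frac{2^n}{\sqrt{n+2}}\sum_D\exp\Bigl(-\frac{(\sum_tD_tb_t)^2}{2(n+2)}\Bigr).$$

If a partition exists, this is at least $2^n/\sqrt{n+2}$. Otherwise it is at most $4^ne^{-9(n+2)/2}\le2^{-n}$. For large $n$, an estimate of $P(B=1\mid e)$ distinguishes the two cases. ∎

In this network the factors and variables still form a tree, and the formula for $W$ gives $O(n)$. Unless NP $\subseteq$ BPP, Theorem 9 therefore does not extend to networks in which only the continuous part is a polytree.

## 7 Discussion and conclusions

We have shown that the reduction of Lerner and Parr can be extended to every polytree, to an extent measured by its series number, and that approximate inference takes randomized time polynomial in that number, the input length and $1/\epsilon$. Under the non-uniform ETH, this identifies the tractable classes of CLG polytrees with scalar nodes and unrestricted parameters. The reduction and the algorithm themselves are unconditional.

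The two bounds agree only up to a polynomial. Our exponents are large, and we have not evaluated the algorithm experimentally. The lower bound uses numbers of exponential magnitude and switches that change variances, so classes defined by restrictions on the parameters may have a different boundary. It would be interesting to derandomize the algorithm, and to find the quantity that replaces the series number in networks with cycles. Theorem 12 shows that such a quantity must take account of cycles through discrete nodes.
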